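# On the Identifiability of Mixtures of Functional Linear Models with Unspecified Errors and Covariate-Dependent Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of concurrent functional linear models describe populations in which the relationship between response and covariate curves differs among latent classes. The existing identifiability theorem for these models assumes Gaussian errors and class membership independent of the covariates. Here each of finitely many classes may have an arbitrary error law and an arbitrary covariate law, with the error independent of the covariates within each class. Two such mixtures, with $C$ and $G$ components and the same distribution, can divide it differently among coefficient functions only on at most $\binom{C+G}{2}$ hyperplanes of covariate paths. For $G=C$ this count is optimal within a factor of two. Consequently, mixtures with distinct coefficient functions are identifiable when hyperplanes have probability zero, and this covariate condition cannot be weakened. If the errors are Gaussian, the components need only be distinct. For a scalar time-invariant covariate, more than $C(2C-1)$ values in each class determine the coefficient functions and error laws among mixtures with at most $C$ components and distinct coefficient functions. For any $\eta>0$ and large $C$, $C^{3/2-\eta}$ values may fail to do so.

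**Keywords:** Mixtures of functional linear regressions; Identifiability; Varying mixing proportions; Nonparametric errors; Discrete covariates; Exponential polynomials.

## 1. Introduction

Many studies record a response and several covariates as curves over a time set $T$. A standard description of such data is the concurrent functional linear model (FLM)

$$y(t)=\mathbf X(t)^\top\boldsymbol\beta(t)+\varepsilon(t),\qquad t\in T; \tag{1.1}$$

see Ramsay and Silverman (2005). For heterogeneous populations, Huang et al. (2014) studies mixtures of Gaussian processes, and Wang et al. (2016) introduces finite mixtures of (1.1). Theorem 1 of the latter paper asserts identifiability for smooth Gaussian components with constant proportions. It requires that the domain of every $\mathbf X(t)$ contain an open set, and that at some time the components have pairwise distinct coefficient–variance pairs.

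More is known for scalar responses. Hennig (2000) treats Gaussian errors with fixed or class-specific covariate distributions, and formulates conditions in terms of hyperplanes. Huang and Yao (2012) lets the proportions vary smoothly, again with Gaussian errors. Oh et al. (2026) considers mixtures of experts whose errors are Gaussian scale mixtures.

Unknown error distributions are studied, with constant proportions, by Hunter and Young (2012) and Aragam and Yang (2023). Ma et al. (2021) identifies any finite number of linear regressions with distinct slopes and component-specific error densities. Its proportions are constant, and the covariate support contains an open set. Kitamura and Laage (2018) allows nonparametric regression functions and also treats unrestricted covariate-dependent proportions, the latter for two components. We know of no result that leaves both the errors and the proportions unrestricted for an arbitrary number of components, even for a scalar response.

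This combination is natural in applications. In the CO₂-GDP analysis of Wang et al. (2016), one fitted class consists of countries with low GDP per capita, which suggests that membership is related to the covariate. There is also no particular reason for the errors to be Gaussian.

In this article, we remove both restrictions. We retain the independence of error and covariate within each class. We require distinct coefficient functions, or distinct components when the errors are Gaussian. No moments, densities or separating time are needed, and the covariate supports of the classes need not overlap. We find the exact conditions on the covariate process under which all such mixtures are identifiable. We also show that the open-set condition of Wang et al. (2016), read as a condition on each $\mathbf X(t)$ separately, is insufficient even in the Gaussian model.

Section 2 specifies the model and states the main results. Section 3 examines the sharpness of the covariate conditions, Section 4 gives examples, and Section 5 concludes. All proofs of theorems are collected in the Appendix.

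## 2. Mixtures of Functional Linear Models

### 2.1. Model Specification and Identifiability

Let $T$ be a compact interval or a finite set; a single point gives ordinary regression. Let $\mathcal X$ be the set of paths $x:T\to\mathbb R^p$ that are right-continuous with left limits, with the $\sigma$-field generated by evaluations. Coefficient functions are continuous. For finite $T$ these regularity conditions are void. We write $x^\top\beta$ for the function $t\mapsto x(t)^\top\beta(t)$.

A latent variable $\mathcal C$ takes the value $c$ with probability $\pi_c>0$, $c=1,\dots,C$. Given $\mathcal C=c$,

$$y(t)=\mathbf X(t)^\top\beta_c(t)+\varepsilon(t),\qquad \mathbf X\sim Q_c,\quad \varepsilon\sim F_c,\quad \mathbf X\text{ and }\varepsilon\text{ independent}. \tag{2.1}$$

Here $Q_c$ is any law on $\mathcal X$ and $F_c$ is any law on $\mathbb R^T$. The error need not be centered, so it absorbs an intercept function as well as trajectory effects and measurement errors.

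The law of $\mathbf X$ is $Q=\sum_c\pi_cQ_c$. The mixing proportions given the covariate path are

$$\pi_c(x)=P(\mathcal C=c\mid \mathbf X=x)=\pi_c\,\frac{dQ_c}{dQ}(x).$$

They are arbitrary measurable functions of the whole path, and they may vanish. The proportions are *constant* when all $Q_c$ equal $Q$.

A second mixture will have $G$ components, with parameters $(\lambda_g,\tilde Q_g,\gamma_g,\tilde F_g)$ and proportions $\lambda_g(x)$.

**Definition 1.** *Two mixtures are equivalent if they give $(\mathbf X,y)$ the same finite-dimensional distributions. A mixture is identifiable within a class of mixtures if every equivalent member of the class has the same parameters, up to the order of the components.*

**Definition 2.** *A hyperplane is a nonempty set of the form*

$$H(\delta,a)=\{x\in\mathcal X:\ x(t)^\top\delta(t)=a(t)\text{ for all }t\in T\},$$

*where $\delta$ is continuous and not identically zero. A law is concentrated on $K$ hyperplanes if some union of at most $K$ hyperplanes has probability one.*

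We consider pairs of mixtures that satisfy one of the following conditions.

- **(A)** Within each mixture, the coefficient functions are distinct. The error laws are arbitrary.
- **(B)** All error laws are Gaussian. Within each mixture, the pairs (coefficient function, error law) are distinct.

Some condition of this kind is unavoidable. With constant proportions and unrestricted errors, two components sharing a coefficient function can be merged.

**Theorem 1.** *Consider two equivalent mixtures satisfying (A) or (B), and let $K=\binom{C+G}{2}$.*

*(i) If every hyperplane has $Q$-probability zero, then $G=C$ and, after relabeling,*

$$\lambda_c=\pi_c,\qquad \tilde Q_c=Q_c,\qquad \gamma_c=\beta_c,\qquad \tilde F_c=F_c,\qquad c=1,\dots,C.$$

*(ii) If no $Q_c$ is concentrated on $K$ hyperplanes, then $G\ge C$ and, after relabeling, $\gamma_c=\beta_c$ and $\tilde F_c=F_c$ for $c\le C$. Moreover, $\lambda_c(x)=\pi_c(x)$ for $Q$-almost every $x$ outside a union of at most $K$ hyperplanes. If both mixtures have constant proportions, then $G=C$ and $\lambda_c=\pi_c$.*

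The hypothesis of (i) holds if $\mathbf X(t)$ has a Lebesgue density for all $t$ in a dense subset of $T$. Indeed, $\delta(t)\neq0$ at one such $t$, and then $P\{\mathbf X(t)^\top\delta(t)=a(t)\}=0$. Part (ii) also covers discrete covariates. If the competing mixture has at most $C$ components, then $K\le C(2C-1)$.

### 2.2. Comparison of Two Arbitrary Mixtures

Theorem 1 follows from a statement that assumes nothing beyond the model (2.1).

**Theorem 2.** *For any two equivalent mixtures with $C$ and $G$ components, there is a union $E$ of at most $\binom{C+G}{2}$ hyperplanes with the following property. For $Q$-almost every $x\notin E$ and every coefficient function $b$,*

$$\sum_{c:\,\beta_c=b}\pi_c(x)F_c=\sum_{g:\,\gamma_g=b}\lambda_g(x)\tilde F_g. \tag{2.2}$$

Equivalence gives one linear equation in the characteristic functionals of the errors for each covariate path. The coefficients of these equations are exponentials multiplied by the unknown proportions. Solving such a system at a few covariate values is an idea found in Kitamura and Laage (2018). With unrestricted proportions, however, the system may be singular.

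We therefore do not invert it. We replace the characteristic functionals by exponential polynomials that solve the same equations, and use the fact that the leading term of a vanishing sum must occur twice. This last principle is familiar from Newton polygons and tropical geometry (Maclagan and Sturmfels, 2015). Each coincidence of leading terms places $x$ on one of finitely many hyperplanes.

## 3. Conditions on the Covariates

### 3.1. Necessary and Sufficient Conditions

For a law $Q$ on $\mathcal X$, let $\mathcal M(Q)$ be the class of mixtures with covariate law $Q$, distinct coefficient functions and almost everywhere positive proportions. The number of components is finite but unrestricted.

**Theorem 3.** *(i) Every member of $\mathcal M(Q)$ is identifiable within $\mathcal M(Q)$ if and only if every hyperplane has $Q$-probability zero.*

*(ii) Equivalent members of $\mathcal M(Q)$ always have the same set of pairs $(\beta_c,F_c)$ if and only if $Q$ is not concentrated on finitely many hyperplanes.*

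*Both statements remain true if the errors are required to be Gaussian.*

### 3.2. The Number of Hyperplanes

Let $p=1$ and $X(t)\equiv Z$. A hyperplane contains at most one constant path, so counting hyperplanes amounts to counting values of $Z$. For Gaussian errors and constant proportions, $C+1$ values identify mixtures with at most $C$ components (Hennig, 2000). In the present model no linear count is enough.

**Theorem 4.** *Let $p=1$ and $X(t)\equiv Z$.*

*(i) For every $C$, there are equivalent $C$-component mixtures for which (2.2) fails at $C^2$ values of $Z$, each of positive probability.*

*(ii) For every $\eta>0$ and all sufficiently large $C$, there is a variable $Z$, uniform on more than $C^{3/2-\eta}$ values, for which $\mathcal M(Q)$ contains a $C$-component mixture equivalent to a $(C-1)$-component mixture. The latter can be taken to have constant proportions.*

By (i), the bound in Theorem 2 is optimal within a factor of two when $G=C$. By (ii), the number $K$ in Theorem 1(ii) cannot be replaced by $C^{3/2-\eta}$, even when $G\le C$ and all classes have the same covariate support.

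## 4. Examples

**Example 1 (marginal supports are not enough).** Let $T=[0,1]$ and $X(t)=Z\psi(t-U)$. Here $Z$ is standard normal, $U$ is uniform on $T$ and independent of $Z$, and $\psi$ is smooth, positive on $(-1/10,1/10)$ and zero elsewhere. Every $X(t)$ has support $\mathbb R$.

Take smooth nonzero functions $f$ and $g$ supported in $[0,1/3]$ and $[2/3,1]$, respectively. Consider two mixtures with constant proportions $1/2$, a common centered Gaussian error with smooth positive definite covariance, and coefficient functions

$$\{f+g,\ -f-g\}\qquad\text{and}\qquad\{f-g,\ -f+g\}.$$

Every covariate path satisfies $xf\equiv0$ or $xg\equiv0$. In either case the two mixtures have the same pair of conditional mean curves, so they are equivalent. Yet the components of each are separated at every $t$ with $f(t)\ne0$.

Thus Theorem 1 of Wang et al. (2016) fails if the domain of $\mathbf X(t)$ means its marginal support. Matching labels across times requires information on the joint behavior of the covariates.

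**Example 2 (joint supports and binary covariates).** Let $T$ be an interval. Suppose that, for all distinct $s_1,\dots,s_k$, the support of $(\mathbf X(s_1),\dots,\mathbf X(s_k))$ contains a product of sets, each affinely spanning $\mathbb R^p$. Then $Q$ is not concentrated on finitely many hyperplanes.

To see this, take hyperplanes $H(\delta_j,a_j)$, $j\le k$, and choose distinct $s_j$ with $\delta_j(s_j)\ne0$. The inequalities $x(s_j)^\top\delta_j(s_j)\neq a_j(s_j)$ define an open set that meets the joint support, so they hold simultaneously with positive probability.

The condition holds when all joint supports have interior points. It also holds for a binary covariate following a stationary two-state Markov chain with positive transition rates.

The conclusion of Wang et al. (2016) therefore holds under either natural strengthening of their covariate condition: marginal densities, or joint supports with interior points. It is the case of Theorem 1 with condition (B) and constant proportions, and it needs no separating time. In their model $F_c$ has covariance $\Gamma_c(s,t)+\sigma^2 1\{s=t\}$ with $\Gamma_c$ continuous, so $F_c$ determines both $\Gamma_c$ and $\sigma^2$.

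## 5. Concluding Remarks

We have shown that finite mixtures of FLMs with distinct coefficient functions are identifiable without restrictions on the error laws or the mixing proportions. The requirements are within-class independence and a covariate law that gives probability zero to hyperplanes.

Finiteness of the mixture is essential. A standard bivariate normal pair has regression slope zero, but it is the sum of two independent normal vectors of which the first has correlated coordinates. Conditioning on the second represents it as a continuous mixture of regressions with a nonzero slope.

Two questions remain. For a scalar time-invariant covariate, we place the number of values needed for identifiability between $C^{3/2-o(1)}$ and $C(2C-1)+1$, and we do not determine the exponent. Also, our results concern population distributions; estimation and convergence rates are not addressed.

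## Appendix

Let $D$ be a countable set and let $V$ be the space of finitely supported real functions on $D$. For $u\in V$ and $f\in\mathbb R^D$, put

$$e_f(u)=\exp\Big\{i\sum_{t\in D}u(t)f(t)\Big\}.$$

**Lemma 1.** *Let a finite set $J$ be partitioned into blocks $J_1,\dots,J_L$. Let $S$ be any set, and let $a_j:S\to\mathbb R$ and $m_l:S\to\mathbb R^D$ be arbitrary maps. Let $\phi_j:V\to\mathbb C$ be continuous on finite-dimensional subspaces. Put $R_l(x,u)=\sum_{j\in J_l}a_j(x)\phi_j(u)$, and suppose that*

$$\sum_{l=1}^L e_{m_l(x)}(u)\,R_l(x,u)=0\qquad\text{for all }x\in S,\ u\in V. \tag{A.1}$$

*Then the set of $x$ for which some $R_l(x,\cdot)$ is not identically zero is covered by at most $\sum_{l<l'}|J_l||J_{l'}|$ sets of the form $\{x:m_l(x)-m_{l'}(x)=f\}$, with $l\neq l'$.*

**Proof.** *Step 1: exponential polynomials.* Let $\Lambda$ be the ring of finite complex linear combinations of the functions $e_f$. The $e_f$ are distinct characters of $V$, so they are linearly independent.

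Enumerate $D$ and order $\mathbb R^D$ lexicographically. This total order is compatible with addition. A nonzero vector $w$ with entries in $\Lambda$ has a unique finite expansion $\sum_f c_fe_f$ with nonzero coefficient vectors $c_f$. Let $\deg w$ be the largest $f$ that occurs. We use three facts.

- (a) Degrees add under multiplication by nonzero elements of $\Lambda$. In particular, $\Lambda$ is an integral domain.
- (b) Vectors with distinct degrees are linearly independent over $\mathbb C$. Hence the nonzero elements of a complex space of dimension $r$ have at most $r$ degrees.
- (c) If $0\ne\Delta\in\Lambda$, $R$ is continuous on finite-dimensional subspaces, and $\Delta R\equiv0$, then $R\equiv0$.

For (c), join any $u$ by a line to a point where $\Delta\ne0$. On this line $\Delta$ is analytic with isolated zeros, so $R(u)=0$ by continuity.

*Step 2: a solution in exponential polynomials.* Let $M$ be the matrix over $\Lambda$ with rows indexed by $S$, columns indexed by $J$, and entries

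$$M_{xj}=a_j(x)\,e_{m_l(x)},\qquad j\in J_l.$$

Equation (A.1) says that $M(u)\phi(u)=0$ for every $u$, where $\phi=(\phi_j)_{j\in J}$.

Let $\rho$ be the rank of $M$ over the fraction field of $\Lambda$. If $\rho=0$, all $a_j$ vanish and there is nothing to prove. Otherwise choose $\rho$ rows and a set $B$ of $\rho$ columns forming a submatrix $M_B$ with $\Delta=\det M_B\ne0$. Let $M_N$ consist of the same rows and the remaining columns $N=J\setminus B$.

If $N$ is empty, then $\Delta\phi\equiv0$, so $\phi\equiv0$ by (c) and the lemma holds. Otherwise define a $J\times N$ matrix over $\Lambda$ by

$$W=\begin{pmatrix}-\operatorname{adj}(M_B)\,M_N\\ \Delta I\end{pmatrix},$$

with upper rows indexed by $B$ and lower rows by $N$. The chosen rows of $M$ annihilate $W$. Every other row is a combination of them over the fraction field, so $MW=0$.

Multiplying $M_B\phi_B+M_N\phi_N=0$ by $\operatorname{adj}(M_B)$ also gives

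$$\Delta(u)\phi(u)=W(u)\phi_N(u),\qquad u\in V. \tag{A.2}$$

Let $w_j$ be row $j$ of $W$, and put $g_l(x)=\sum_{j\in J_l}a_j(x)w_j$. Then $MW=0$ reads

$$\sum_{l=1}^L e_{m_l(x)}\,g_l(x)=0,\qquad x\in S. \tag{A.3}$$

By (A.2), $\Delta R_l(x,\cdot)=g_l(x)\phi_N$. It follows from (c) that $R_l(x,\cdot)\equiv0$ whenever $g_l(x)=0$.

*Step 3: leading terms.* Let $\mathcal D_l$ be the set of degrees of nonzero elements of the complex span of $\{w_j:j\in J_l\}$. This set does not depend on $x$, and $|\mathcal D_l|\le|J_l|$ by (b).

Suppose that some $R_l(x,\cdot)$ is not identically zero. By Step 2, the sum (A.3) has a nonzero term. The largest degree among its nonzero terms must occur at least twice. Thus, for some $l<l'$,

$$m_l(x)+\deg g_l(x)=m_{l'}(x)+\deg g_{l'}(x).$$

Hence $m_l(x)-m_{l'}(x)$ belongs to $\mathcal D_{l'}-\mathcal D_l$, which has at most $|J_l||J_{l'}|$ elements. ∎

**Lemma 2.** *Finitely many distinct Gaussian laws on $\mathbb R^T$ are linearly independent.*

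**Proof.** Choose a finite set of times on which the laws remain distinct, and convolve their marginals on this set with a standard normal law. The resulting normal laws are distinct and nondegenerate. Finite mixtures of nondegenerate multivariate normal laws are identifiable, or equivalently these laws are linearly independent (Yakowitz and Spragins, 1968, Proposition 2). ∎

**Proof of Theorem 2.** Equivalent mixtures have the same $Q$. Index all $C+G$ components by a set $J$. Let $\phi_j$ be the characteristic functional of the corresponding error law, defined on finitely supported functions on $T$. Put $a_j(x)=\pi_c(x)$ for component $c$ of the first mixture, and $a_j(x)=-\lambda_g(x)$ for component $g$ of the second. Let $b_1,\dots,b_L$ be the distinct coefficient functions that occur, and let $J_l$ contain the components with coefficient function $b_l$.

If $T$ is finite, take $D=T$. Otherwise let $D$ be a countable dense subset containing the right endpoint. The span of the vectors $(\phi_j(u))_{j\in J}\in\mathbb C^J$ is generated by finitely many of them, and we add the supports of the corresponding $u$ to $D$. Then any linear combination of the $\phi_j$ that vanishes on $V$ vanishes identically.

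By within-class independence, for $u\in V$,

$$\mathrm E\{e_y(u)\mid\mathbf X=x\}=\sum_{c=1}^C\pi_c(x)\,e_{x^\top\beta_c}(u)\int e_\varepsilon(u)\,dF_c(\varepsilon),$$

where all functions are restricted to $D$. The second mixture gives an analogous expression for the same conditional expectation. There is thus a set $S$ with $Q(S)=1$ on which the two expressions agree for all of the countably many rational-valued $u\in V$. By continuity they agree on $S$ for all $u\in V$. This is (A.1) with $m_l(x)=(x^\top b_l)|_D$.

By Lemma 1, all $R_l(x,\cdot)$ vanish on $V$ for $x\in S$ outside at most

$$\sum_{l<l'}|J_l||J_{l'}|\le\binom{C+G}{2}$$

level sets of the maps $x\mapsto\{x^\top(b_l-b_{l'})\}|_D$. If such a level set contains $x_0$, right-continuity shows that it lies in the hyperplane $H(\delta,x_0^\top\delta)$, where $\delta=b_l-b_{l'}\not\equiv0$. Let $E$ be the union of these hyperplanes.

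For $x\in S\setminus E$, the choice of $D$ shows that $\sum_{j\in J_l}a_j(x)\phi_j$ vanishes identically. A finite signed measure on $\mathbb R^T$ is determined by its characteristic functional, so (2.2) holds for $b=b_l$. For any other $b$, both sides are zero. ∎

**Proof of Theorem 1.** For each $b$, the distinct error laws appearing in (2.2) are linearly independent. Under (A) there are at most two of them, and two distinct probability measures are linearly independent. Under (B) this is Lemma 2.

Each pair $(b,F)$ occurs at most once in each mixture. Therefore, for almost every $x\notin E$, every pair has the same proportion at $x$ in both mixtures, where an absent pair has proportion zero.

In (ii), $Q_c(E)<1$, so $\pi_c(x)>0$ on a subset of $\mathcal X\setminus E$ of positive $Q$-probability. Hence $(\beta_c,F_c)$ occurs in the second mixture. After relabeling, it is component $c$ there, and $\lambda_c(x)=\pi_c(x)$ almost everywhere outside $E$. If the proportions are constant, then $\lambda_c=\pi_c$ for $c\le C$. These numbers sum to one, so $G=C$.

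In (i), $Q(E)=0$, and the same argument applies with the mixtures interchanged. They therefore have the same pairs, and $\lambda_c(x)=\pi_c(x)$ almost everywhere. Integration against $Q$ gives $\lambda_c\tilde Q_c=\pi_cQ_c$, whence $\lambda_c=\pi_c$ and $\tilde Q_c=Q_c$. ∎

**Proof of Theorem 3.** Sufficiency in (i) is Theorem 1(i). For members of $\mathcal M(Q)$, every class covariate law has the same null sets as $Q$. Sufficiency in (ii) thus follows by applying Theorem 1(ii) in both directions.

For necessity, fix a centered Gaussian process $\varepsilon_0$. Suppose first that $H=H(\delta,a)$ has positive probability. Take two components with coefficient functions $0$ and $\delta$, and errors $\varepsilon_0$ and $\varepsilon_0-a$. They give the same conditional law of $y$ at every $x\in H$. The proportions $(1/2,1/2)$ can therefore be changed to $(1/3,2/3)$ on $H$ without changing the distribution of the data. This proves (i).

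Next suppose that $Q$ is concentrated on $H(\delta_j,a_j)$, $j=1,\dots,k$. We use the alternating construction known as a switching component in discrete tomography (Hajdu and Tijdeman, 2001). Multiply each pair $(\delta_j,a_j)$ by a nonzero constant so that the functions

$$\beta_s=\sum_{j=1}^k s_j\delta_j,\qquad s\in\{-1,1\}^k,$$

are distinct. This is possible because each coincidence confines the vector of constants to a proper subspace of $\mathbb R^k$.

Give component $s$ the error $\varepsilon_0-\sum_js_ja_j$. Form one mixture from the $s$ with $\prod_js_j=1$ and another from the remaining $s$, both with equal constant proportions. For $x\in H(\delta_j,a_j)$, reversing $s_j$ preserves the conditional law of the component and exchanges the two index sets. The mixtures are therefore equivalent, although they share no coefficient function. ∎

**Proof of Theorem 4.** We construct scalar regressions on $Z$ and regard the responses and coefficients as constant functions on $T$. Adding a common independent Gaussian process to all errors preserves both constructions.

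(i) Choose lines $\ell_1,\dots,\ell_C,\tilde\ell_1,\dots,\tilde\ell_C$ whose slopes and intercepts are algebraically independent over $\mathbb Q$. The slopes are distinct, and $\ell_c$ meets $\tilde\ell_g$ at an abscissa $z_{cg}$, with all $C^2$ abscissas distinct. Let $Z$ be uniform on them.

Given $Z=z_{cg}$, the first mixture selects class $c$ and response $\ell_c(Z)$. The second selects class $g$ and response $\tilde\ell_g(Z)$. These mixtures are equivalent. At $z_{cg}$, equation (2.2) fails when $b$ is the slope of $\ell_c$.

(ii) The construction adapts the local decoding of Reed–Muller codes along lines (see Yekhanin, 2012). Fix integers $m,d\ge2$, put $k=(m-1)(d-1)$, and let

$$U=\{0,\dots,d-1\}^{m-1}\times\{1\},$$

$$I_0=\{0,\dots,kd-1\}^{m-1}\times\{0\},\qquad I=\{0,\dots,2kd-1\}^{m-1}\times\{0,\dots,k\}.$$

Then $v+su\in I$ for $v\in I_0$, $u\in U$ and $s=0,\dots,k$. For $u\in U$, define

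$$P_u(v)=\prod_{i=1}^{m-1}\ \prod_{\substack{0\le r<d\\ r\ne u_i}}\frac{v_i-rv_m}{u_i-r}.$$

This polynomial is homogeneous of degree $k$, and $P_{u'}(u)=1\{u=u'\}$ for $u,u'\in U$. The coefficient of $s^k$ in $P_{u'}(v+su)$ is $P_{u'}(u)$. Choose a constant $A$ so large that $A+P_{u'}(v)>0$ for all $u'\in U$ and $v\in I$. Taking a $k$th difference gives

$$\sum_{s=0}^k(-1)^{k-s}\binom ks\{A+P_{u'}(v+su)\}=k!\,1\{u=u'\}. \tag{A.4}$$

Next choose $\tau_0>0$ and $\xi,\tau\in(0,\infty)^m$, with all $2m+1$ numbers algebraically independent over $\mathbb Q$. Put

$$\ell_v(z)=\frac{z+\xi^\top v}{\tau_0+\tau^\top v},\qquad h_u=\frac{\xi^\top u}{\tau^\top u},\qquad z_{vu}=h_u(\tau_0+\tau^\top v)-\xi^\top v.$$

The lines $\ell_v$, $v\in I$, have distinct positive slopes. Substitution shows that

$$\ell_{v+su}(z_{vu})=h_u,\qquad v\in I_0,\ u\in U,\ s=0,\dots,k. \tag{A.5}$$

The points $z_{vu}$, $(v,u)\in I_0\times U$, are distinct. Indeed, an equality $z_{vu}=z_{v'u'}$ must be an identity of rational functions in $(\tau_0,\xi,\tau)$. Comparing coefficients of $\tau_0$ gives $h_u=h_{u'}$ identically, so $u$ and $u'$ are proportional, and hence equal. It follows that

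$$(\xi^\top u)\,\tau^\top(v-v')=(\tau^\top u)\,\xi^\top(v-v').$$

Since $u_m=1$ and $v_m=v'_m=0$, the coefficient of $\xi_m\tau_i$ gives $v_i=v_i'$. Let $Z$ be uniform on these $n=(kd^2)^{m-1}$ points.

Write $[y]$ for the unit mass at $y$, and define the positive measures

$$\mu_v(z)=\sum_{u'\in U}\{A+P_{u'}(v)\}\,[\ell_v(z)-h_{u'}],\qquad v\in I.$$

The total mass of $\mu_v(z)$ does not depend on $z$. After normalization, it is the conditional law of a linear regression with the slope of $\ell_v$ and an error law free of $z$. By (A.4) and (A.5), at $z=z_{vu}$,

$$\sum_{s=0}^k(-1)^{k-s}\binom ks\mu_{v+su}(z)=k!\,[0].$$

Divide this identity by $2^{k+1}$. For each value $z$ of $Z$, we obtain numbers $\kappa_v(z)\in[-1/2,1/2]$ such that

$$\sum_{v\in I}\mu_v(z)=\frac{k!}{2^{k+1}}\,[0]+\sum_{v\in I}\{1-\kappa_v(z)\}\,\mu_v(z). \tag{A.6}$$

After normalization, the left side is a mixture of $|I|$ regressions with constant proportions. The right side is a mixture of $|I|+1$ regressions with positive proportions, the additional component having slope zero. The slopes are distinct on each side.

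For fixed $m$ and $d\to\infty$, we have $|I|\asymp d^{2m-1}$ and $n\asymp d^{3m-3}$. Given a large $C$, take the largest $d$ with $|I|+1\le C$. Before normalizing, add the same $C-|I|-1$ regressions with distinct negative slopes and unit weights to both sides of (A.6). The two equivalent mixtures then have $C-1$ and $C$ components. For a constant $c_m>0$,

$$n\ge c_m\,C^{(3m-3)/(2m-1)}=c_m\,C^{3/2-3/(4m-2)}.$$

Choosing $m$ with $3/(4m-2)<\eta$ gives $n>C^{3/2-\eta}$ for all large $C$. ∎
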